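# Smooth Contextual Bandits: The Exact Regret and the Price of Bandit Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the exact asymptotic regret of a nonparametric contextual bandit. There are $K$ arms, the contexts are $d$-dimensional, and the expected reward functions are Matérn Gaussian fields of smoothness $\beta>1$. The optimal regret is an explicit integral over the decision boundary times $T^{d/(2\beta+d)}$. It is exactly $1+2\beta/d$ times the optimal regret of a learner who sees the rewards of all arms, whatever the number of arms. The law holds on average in every dimension, and instance by instance, in probability, when $d\ge2$. The standard GP-UCB algorithm attains it, while Thompson sampling loses a factor of at least two. The explanation is a rigidity theorem: every policy with nearly the optimal regret rate ends up running a regression discontinuity design, in which each arm is observed on only one side of the boundary. Rigidity holds for all $\beta>1$ and fails for $\beta\le1$.

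## 1 Introduction

In a contextual bandit, a decision maker repeatedly sees a context, chooses an arm, and observes the reward of that arm alone. Some of the resulting regret is the ordinary cost of estimating the reward functions, which would be paid even if all rewards were revealed. The rest is the price of bandit feedback. We ask how large this price is, how it depends on the smoothness of the rewards, and how much exploration can reduce it.

**What rates reveal.** Hu, Kallus and Mao (2019) studied $\beta$-Hölder rewards with $\beta\ge1$, margin exponent $\alpha$ and regular optimal decision regions. They obtained regret $\tilde O(T^{(\beta+d-\alpha\beta)/(2\beta+d)}+1)$, with a matching lower bound when $\alpha\beta\le d$. This connects non-differentiable bandits, where exploration is local and persistent, to parametric bandits, where it is often unnecessary. A central observation of theirs is that a policy cannot afford to sample an arm throughout a neighborhood of the decision boundary. It must estimate each arm mostly from the side where that arm is optimal.

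**What rates conceal.** The same exponent results from summing the offline classification rates of Audibert and Tsybakov (2007). Rates therefore cannot measure the price of bandit feedback. Nor can they tell whether one-sided estimation is a convenient device or a necessity.

**Our contribution: an exact law.** We answer both questions for Gaussian random rewards of smoothness $\beta>1$. No margin condition or regularity of the decision regions is assumed. Let $\mu$ be the context density, $\eta_a$ the expected reward of arm $a$, and $\Gamma_{ab}$ the surface on which arms $a$ and $b$ tie for first place. We prove that the optimal regret is asymptotic to

$$
\Big(1+\frac{2\beta}{d}\Big)\,c_*\,L(\eta)\,T^{\theta},\qquad 
L(\eta)=\sum_{a<b}\int_{\Gamma_{ab}}\frac{\mu^{\theta}}{|\nabla(\eta_a-\eta_b)|},\qquad \theta=\frac d{2\beta+d},
$$

where $c_*$ is the explicit constant in (1). The following table summarizes the results.

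| Feedback | Policy | Coefficient of $c_*L\,T^\theta$ |
|---|---|---|
| Full | optimal; attained by greedy | $1$ |
| Bandit | optimal; attained by GP-UCB | $1+2\beta/d$ |
| Bandit | Thompson sampling | at least $2(1+2\beta/d)$ |

Thus smoothness lowers regret but raises the relative price of bandit feedback. For the common Matérn-$5/2$ model in one dimension, the price is a factor of six.

The reason is as follows. At time $t$, rewards are estimated to accuracy $h^\beta$ from data within distance $h=t^{-1/(2\beta+d)}$. Pulling an arm at distance $h$ on the wrong side of the boundary costs about $h$. When $\beta>1$ this is much larger than $h^\beta$, so no good policy collects enough such data to matter. Now let $J(\rho)\propto\rho^\theta$ be twice the information per unit volume obtained by observing the field with precision $\rho$ per unit volume. The posterior variance is $J'(\rho)$ inside the observed region and $J(\rho)/\rho$ at its edge. The ratio of the second to the first is $1/\theta=1+2\beta/d$.

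### 1.1 Related Literature

**Contextual bandits.** Minimax rates are due to Rigollet and Zeevi (2010) and Perchet and Rigollet (2013) for $\beta\le1$, to Goldenshluger and Zeevi (2013) for linear rewards, and to Hu et al. (2019) in between. Bastani, Bayati and Khosravi (2021) give conditions under which linear bandits need no exploration. GP-UCB is due to Srinivas et al. (2010), and its contextual form to Krause and Ong (2011). With the information-gain bound of Vakili, Khezeli and Picheny (2021), the usual analysis gives regret $\tilde O(T^{(1+\theta)/2})$ in our model. We show that the true order is $T^\theta$.

**Exact asymptotics.** Sharp constants are known for bandits without contexts, both instance-wise (Lai and Robbins, 1985) and on average (Lai, 1987). We borrow the idea of integrating a gap-dependent bound against the prior from Lai (1987) and Atsidakou et al. (2023). Singhvi, Zou and Bhattacharjee (2026) find the exact Bayes regret of a high-dimensional linear bandit, in which Thompson sampling loses a factor between one and two. Boundary integrals similar to $L$ appear in risk expansions for offline classifiers (Samworth, 2012). We know of no earlier exact law for the optimal regret of a smooth nonparametric contextual bandit.

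**Filtering and boundary estimation.** In one dimension, $J(\rho)/\rho$ is the causal filtering error of Yovits and Jackson (1955). Its relation to information and to the smoothing error is due to Duncan (1970) and Guo, Shamai and Verdú (2005). Our Lemma 2 is a local, quantitative version of these identities for random fields. Estimation at a boundary from one-sided data is the subject of regression discontinuity designs (Hahn, Todd and van der Klaauw, 2001). We show that low regret forces such a design, and that the filtering error then determines the regret.

### 1.2 Notation

Put $m=\beta+d/2$, $h_t=t^{-1/(2m)}$ and $\varepsilon_t=h_t^\beta$. Then $\varepsilon_t^2=t^{\theta-1}$ and $t^\theta=h_t^{-d}$. The closed Euclidean ball is $\mathcal B(x,r)$, and $v_d$ is the volume of the unit ball. The letter $N$ denotes a standard normal variable, with density $\varphi$ and distribution function $\Phi$. We also write $\mu$ for the law of the contexts. Constants $C,c$ may depend on the model parameters. In statements about all policies, they do not depend on the policy. The notation $\tilde O$ hides powers of $\log T$.

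### 1.3 Organization

Section 2 defines the problem and Section 3 the algorithms. Section 4 states the rigidity theorem, the matching regret bounds and the exact law. Section 5 concludes. Complete proofs are in the appendix.

## 2 The Smooth Contextual Bandit with Random Rewards

### 2.1 Bandit and Full Feedback

Fix $K\ge2$. Contexts $X_1,X_2,\dots$ are i.i.d. in $\mathcal X=[0,1]^d$. Arm $a$ has reward $Y_t(a)=\eta_a(X_t)+\sigma N_{t,a}$, where $\sigma>0$ and the $N_{t,a}$ are independent standard normal variables. The contexts, the noise and $\eta$ are independent.

A policy chooses $A_t$ from $X_t$ and the history $\mathcal F_{t-1}$. It may randomize and may know the horizon. Under *bandit feedback* it then observes $Y_t(A_t)$. Under *full feedback* it observes every $Y_t(a)$. We treat both cases together by setting

$$q=1\ \text{ under bandit feedback},\qquad q=\theta\ \text{ under full feedback}.$$

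Let $\Delta_t=\max_a\eta_a(X_t)-\eta_{A_t}(X_t)$. The regret on the instance $\eta$ and the Bayes regret are

$$R_T(\pi,\eta)=\mathbb E\Big[\sum_{t\le T}\Delta_t\,\Big|\,\eta\Big],\qquad \bar R_T(\pi)=\mathbb E\,R_T(\pi,\eta).$$

### 2.2 Smooth Rewards and Covariate Density

**Assumption 1 (Matérn rewards).** The functions $\eta_1,\dots,\eta_K$ are independent centered Gaussian fields on $\mathbb R^d$ with covariance $k(x-y)$, where

$$k(x)=(2\pi)^{-d}\int e^{i\langle\xi,x\rangle}S(\xi)\,d\xi,\qquad S(\xi)=S_0(\ell^{-2}+|\xi|^2)^{-m},$$

and $\beta,S_0,\ell>0$. We write $\omega^2=k(0)$.

The sample paths are Hölder smooth of every order below $\beta$.

**Assumption 2 (Density).** The contexts have a positive Lipschitz density $\mu$ on $\mathcal X$.

Both assumptions hold throughout. Define

$$J(\rho)=(2\pi)^{-d}\int\log\big(1+\rho S_0|\xi|^{-2m}\big)\,d\xi .$$

Since $\int_0^\infty\log(1+u^{-1/\theta})\,du=\pi/\sin\pi\theta$, the value of $J(\rho)/\rho$ at $\rho=t\mu(x)/\sigma^2$ is

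$$V_t(x)=c_*\,(t\mu(x))^{\theta-1},\qquad c_*=\frac{\pi v_d}{(2\pi)^d\sin\pi\theta}\,S_0^{\theta}\,\sigma^{2-2\theta}.\tag{1}$$

### 2.3 The Decision Boundary

For $\beta>1$, let $\Gamma_{ab}=\{x\in\mathcal X:\eta_a(x)=\eta_b(x)>\max_{c\ne a,b}\eta_c(x)\}$, where an empty maximum is $-\infty$. Set

$$L_{ab}=\int_{\Gamma_{ab}}\frac{\mu^\theta}{|\nabla(\eta_a-\eta_b)|},\qquad L=L(\eta)=\sum_{a<b}L_{ab}.$$

The integral is with respect to $(d-1)$-dimensional Hausdorff measure.

**Lemma 1.** *If $\beta>1$, then $\mathbb EL=\frac{e_K}{2\omega}\int_{\mathcal X}\mu^\theta\,dx$, where $e_K$ is the expected maximum of $K$ independent standard normal variables.*

## 3 The Algorithms

### 3.1 The Posterior

Let $\mathcal H$ be the reproducing kernel Hilbert space of $k$, with $\|g\|^2=(2\pi)^{-d}\int|\hat g|^2/S$. Let $\mathcal H(B)$ be the subspace of functions that vanish outside $B$.

The policy's factors in the likelihood do not involve $\eta$. Hence, under any policy, the arms are independent Gaussian fields given $\mathcal F_{t-1}$. Write $\hat\eta_{a,t}$ and $s_{a,t}^2$ for their posterior means and variances. If an arm has been observed at the *design* $x_1,\dots,x_n$, its posterior variance is

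$$s^2(x)=\sup_{g\in\mathcal H}\frac{g(x)^2}{\|g\|^2+\sigma^{-2}\sum_ig(x_i)^2}
=\min_{z\in\mathbb R^n}\Big\{\sup_{\|g\|\le1}\Big(g(x)-\sum_iz_ig(x_i)\Big)^2+\sigma^2|z|^2\Big\}.\tag{2}$$

These are the usual variational forms of the Gaussian conditional variance; see Kanagawa et al. (2018) for background. Conditioning in addition on the field outside $B$ replaces $\mathcal H$ by $\mathcal H(B)$.

### 3.2 GP-UCB and Thompson Sampling

**GP-UCB** pulls

$$A_t\in\arg\max_a\ \hat\eta_{a,t}(X_t)+\lambda_t\,s_{a,t}(X_t),$$

breaking ties in a fixed order. We allow any deterministic sequence with $\sqrt{8\log t}\le\lambda_t\le C(\log 2t)^C$. Under full feedback all arms have the same variance, so this is the greedy policy.

**Thompson sampling** draws one value from the posterior of each $\eta_a(X_t)$, independently, and pulls the arm with the largest draw.

## 4 Theoretical Guarantees: Rigidity and Matching Bounds on Regret

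### 4.1 Rigidity

We first compute the posterior variance for a continuum of observations. For a set $U$ and a closed subspace $\mathcal H'\subseteq\mathcal H$, let

$$v(x;U,\mathcal H')=\sup_{g\in\mathcal H'}\frac{g(x)^2}{\|g\|^2+\rho\int_Ug^2}.$$

In the next two lemmas $B=\mathcal B(x,r)$. If $q=1$, then $U$ is a half of $B$ cut by a hyperplane through $x$. If $q=\theta$, then $U=B$.

**Lemma 2.** *Fix $\kappa_0>0$. Suppose $r\le1$ and $R:=r\rho^{1/(2m)}\ge\rho^{\kappa_0}$. As $\rho\to\infty$, both $v(x;U,\mathcal H)$ and $v(x;U,\mathcal H(B))$ equal $\big(q+O(R^{-1/10})\big)J(\rho)/\rho$.*

From now on, $\kappa>0$ is a sufficiently small constant, where the threshold depends only on $\beta$ and $d$, and $t$ is large. Put

$$r_t=h_tt^{\kappa},\qquad n_t=t^{-\kappa}r_t^{-2\beta}.$$

Let $\underline s^2(x)$ denote the posterior variance at $x$ when the field outside $\mathcal B(x,r_t)$ is also revealed. The next lemma passes to random designs and allows adaptive alterations.

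**Lemma 3.** *Let $r=r_t$, and fix $B\subseteq\mathcal X$ and $U$. With probability at least $1-Ct^{-\kappa}$ over $X_1,\dots,X_{t-1}$, the following holds. Every design whose part in $B$ is obtained from $\{X_i\in U:i<t\}$ by at most $n_t$ insertions and deletions satisfies*

$$s^2(x),\ \underline s^2(x)=\big(1+O(t^{-\kappa/10})\big)\,qV_t(x).$$

Fix two arms $a\ne b$ and define:

- $\Gamma_{ab}(u)$, the set of contexts at which both arms are within $u$ of the best expected reward;
- $G_t$, the set of contexts at which $s_{a,t}^2$, $s_{b,t}^2$, $\underline s_{a,t}^2$ and $\underline s_{b,t}^2$ are all within a factor $1\pm t^{-\kappa/11}$ of $qV_t$;
- $E_t$, the event that $\sum_{i<t}\Delta_i\le t^{\theta+\kappa}$.

**Theorem 1 (Rigidity).** *Let $\beta>1$. For every policy and every $u\in[\varepsilon_t,\varepsilon_tt^\kappa]$,*

$$\mathbb P\big(X_t\in\Gamma_{ab}(u)\setminus G_t,\ E_t\big)\le C\,u\,t^{-\kappa}.$$

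The event $X_t\in\Gamma_{ab}(u)$ has probability of order $u$. The theorem therefore fixes the posterior variance on all but a vanishing fraction of the boundary. This remains true for a policy that is willing to exceed the optimal regret by a polynomial factor $t^\kappa$.

*Proof sketch.* At scale $h=h_t$ the boundary is nearly flat, and it meets about $h^{1-d}$ cells. A regret budget of $h^{-d}$ buys about $h^{-2}$ wrong-side observations per cell. Changing the variance requires about $h^{-2\beta}$.

Differentiability is exactly the threshold for this phenomenon.

**Proposition 1.** *Let $\beta\le1$ and $K=2$, with bandit feedback. For every $\delta>0$ there are policies with $\bar R_T=O(T^{\theta+\delta})$ such that, conditionally on $X_T\in\Gamma_{12}(\varepsilon_T)$, each ratio $s^2_{a,T}(X_T)/V_T(X_T)$ converges in probability to $\theta\,2^{1-\theta}<1$.*

### 4.2 Regret Upper Bound

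Rigidity describes small gaps. We must also show that optimism spends little on large gaps, although some optimal regions may be tiny or badly shaped.

**Proposition 2.** *For every $\beta>0$ and $u\in[1/T,1]$, GP-UCB satisfies*

$$\sum_{t\le T}\mathbb E\big[\Delta_t\mathbf 1\{\Delta_t>u\}\big]=\tilde O(u^{-d/\beta}).$$

*Consequently its Bayes regret is $\tilde O(T^\theta)$.*

**Theorem 2 (Upper bound).** *Let $\beta>1$. Then $\bar R_T(\textup{GP-UCB})\le\big(q/\theta+o(1)\big)\,c_*\,\mathbb E[L]\,T^\theta$.*

*Proof sketch.* By Proposition 2, Theorem 1 applies to GP-UCB. At the boundary, the two competing arms then have variances so close that their exploration bonuses cancel. GP-UCB thus makes essentially the Bayes decision there.

### 4.3 Regret Lower Bound

**Theorem 3 (Lower bound).** *Let $\beta>1$.*

1. *For every $d\ge1$, $\ \inf_\pi\bar R_T(\pi)\ge\big(q/\theta-o(1)\big)\,c_*\,\mathbb E[L]\,T^\theta$.*
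2. *For $d\ge2$, $\ \sup_\pi\mathbb E\big(\tfrac q\theta c_*L(\eta)-T^{-\theta}R_T(\pi,\eta)\big)_+\to0$.*
3. *For Thompson sampling, both statements hold with $2c_*$ in place of $c_*$.*

*Proof sketch.* Either the regret is already too large, or Theorem 1 determines the posterior variance. In the second case, a Tauberian argument identifies how often the estimated gap is close to zero. For $d\ge2$, errors on distant parts of the boundary are nearly independent and average out within one instance.

### 4.4 The Exact Law

**Theorem 4.** *Let $\beta>1$. Under bandit feedback,*

$$\inf_\pi\bar R_T(\pi)\ \sim\ \bar R_T(\textup{GP-UCB})\ \sim\ \Big(1+\frac{2\beta}d\Big)\,\frac{c_*e_K}{2\omega}\Big(\int_{\mathcal X}\mu^\theta\Big)\,T^{\theta}.$$

*If $d\ge2$, then moreover*

$$T^{-\theta}R_T(\textup{GP-UCB},\eta)\ \longrightarrow\ \Big(1+\frac{2\beta}d\Big)c_*L(\eta)\quad\text{in }L^1,$$

*and no sequence of policies improves on this limit by a fixed amount on a set of instances of non-vanishing probability. Under full feedback, the same statements hold without the factor $1+2\beta/d$.*

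*Proof.* Combine Lemma 1 with Theorems 2 and 3. For the convergence in $L^1$, apply the identity $|y|=y+2(-y)_+$ to the difference between $T^{-\theta}R_T$ and its limit. ∎

The number of arms enters the Bayes regret only through $e_K\le\sqrt{2\log K}$.

Convergence in probability survives an absolutely continuous change of measure. For $d\ge2$, the instance-wise law therefore holds in probability under every distribution absolutely continuous with respect to the prior, with the algorithm unchanged. By the Cameron–Martin theorem, this includes any fixed instance in $\mathcal H^K$ perturbed by the fields of Assumption 1. The algorithm need not know that instance.

## 5 Conclusions

For differentiable Matérn rewards, the leading term of the optimal regret is the cost of estimating each arm from one side of the decision boundary. Exploration cannot reduce this cost, and the exploration that GP-UCB performs does not add to it.

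The results concern Gaussian noise, a fixed number of arms and typical instances. They do not give the worst-case constant over a Hölder ball. The constant for $\beta\le1$, where rigidity fails, remains open. So does the question of whether the factor two for Thompson sampling is exact.

## Appendix A. Omitted Proofs

### A.1 Supporting Lemmas

For a fixed pair of arms write $\tau=\eta_a-\eta_b$. We use three standard facts about the prior.

**(G1)** On $\mathcal X$ we can write $\eta_a=\zeta_a+\tilde\eta_a$, where the $\zeta_a$ are i.i.d. nondegenerate normal constants, independent of all the $\tilde\eta_a$. To see this, expand the field in an orthonormal basis of $\mathcal H$ whose first element is a smooth bump that is constant on $\mathcal X$.

**(G2)** Every Hölder norm of $\eta_a$ on $\mathcal X$ of order below $\beta$ has a Gaussian tail, by the Kolmogorov criterion and Fernique's theorem. If $\beta>1$, then $\nabla\tau(x)$ is a nondegenerate Gaussian vector independent of $\tau(x)$.

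**(G3)** For $x,y\in\mathcal X$, the pair $(\tau(x),\tau(y))$ has density at most $C/|x-y|$. Indeed, the spectral representation gives $k(0)^2-k(x-y)^2\ge c|x-y|^2$.

**Lemma 4.** *For $g\in\mathcal H$ and a ball of radius $r\le\sqrt d$, there is a polynomial $P$ of degree at most $\lfloor\beta\rfloor$ with $|g-P|\le Cr^\beta\|g\|$ on the ball.*

*Proof.* Split $\hat g$ at $|\xi|=1/r$ and apply Cauchy–Schwarz. The high-frequency part is bounded by $C\|g\|(\int_{|\xi|>1/r}S)^{1/2}\le Cr^\beta\|g\|$. The derivatives of order $n=\lfloor\beta\rfloor+1>\beta$ of the low-frequency part are bounded by $C\|g\|(\int_{|\xi|\le1/r}|\xi|^{2n}S)^{1/2}\le Cr^{\beta-n}\|g\|$. Take $P$ to be the Taylor polynomial of the low-frequency part. ∎

### A.2 Proofs for Section 4.1

**Proof of Lemma 2.** Let $Q=[0,D]^d$ with $D=r/\sqrt d$. For $\mathcal H'\in\{\mathcal H,\mathcal H(Q)\}$, let $\mathsf T$ be the trace-class operator on $\mathcal H'$ with quadratic form $\int_Qg^2$. Put $F_{\mathcal H'}(\rho)=\log\det(I+\rho\mathsf T)$.

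*Step I: the determinants.* We show that in both cases

$$F_{\mathcal H'}(\rho)=\big(1+O(R^{-1/5})\big)D^dJ(\rho).\tag{3}$$

Since $F_{\mathcal H(Q)}\le F_{\mathcal H}$, it suffices to bound $F_{\mathcal H}$ from above and $F_{\mathcal H(Q)}$ from below. Let $h=\rho^{-1/(2m)}$ and $\delta=R^{-1/4}$. Call a frequency $\xi$ *high* if $|\xi|\ge\delta/h$. For high $\xi$,

$$\delta^2D|\xi|\ge cR^{1/4}\,(h|\xi|/\delta)\ge cR^{1/4}.\tag{4}$$

For the upper bound, let $Q'$ be the concentric cube of side $D'=(1+\delta)D$. Take a smooth $\chi$ with $\mathbf 1_Q\le\chi\le\mathbf 1_{Q'}$ whose derivatives of order $n$ are $O((\delta D)^{-n})$. Let $\mathsf K$ denote convolution with $k$. Then $F_{\mathcal H}\le\log\det(I+\rho\chi\mathsf K\chi)$, computed on $L^2(Q')$. Hadamard's inequality in the Fourier basis of $Q'$ gives

$$F_{\mathcal H}\le\sum_{\xi\in(2\pi/D')\mathbb Z^d}\log\Big(1+\rho\int S(\xi+\xi')\,\varpi(d\xi')\Big),\qquad \varpi(d\xi')=\frac{|\hat\chi(\xi')|^2\,d\xi'}{(2\pi D')^d}.$$

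By Plancherel's theorem, $\varpi$ has mass at most one and $2n$-th moment $O((\delta D)^{-2n})$. Splitting at $|\xi'|=\delta|\xi|$ bounds the inner integral by

$$(1+C\delta)S_0|\xi|^{-2m}+C_n(\delta^2D|\xi|)^{-2n}.$$

For high $\xi$ and $n\ge m$, (4) bounds the second term by $C_nR^{-n/2}\rho|\xi|^{-2m}$. Since $R\ge\rho^{\kappa_0}$, this is at most $C\delta|\xi|^{-2m}$ for a large fixed $n$.

For the lower bound, put $D''=(1-\delta)D$. Take a smooth $\chi$ supported in $Q$, with the same derivative bounds, such that $\sum_{j\in\mathbb Z^d}\chi(y-D''j)^2=1$. A product of one-dimensional windows works: each rises as the sine, and falls as the cosine, of a smooth step of width $\delta D$.

The functions $(D'')^{-d/2}\chi(y)e^{i\langle\xi,y\rangle}$, $\xi\in(2\pi/D'')\mathbb Z^d$, are orthonormal in $L^2$ and belong to the complexification of $\mathcal H(Q)$. Let $\mathsf G$ be the $\mathcal H$-Gram matrix of finitely many of them. Compress $\mathsf T$ to their span and use the convexity of $y\mapsto\log(1+\rho/y)$ to get

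$$F_{\mathcal H(Q)}\ge\log\det(I+\rho\,\mathsf G^{-1})\ge\sum_\xi\log(1+\rho/\mathsf G_{\xi\xi}).$$

Here $\mathsf G_{\xi\xi}=\int S(\xi+\xi')^{-1}\varpi(d\xi')$, where $\varpi$ is now built from this $\chi$ and $D''$ and has mass one. For high $\xi$, Minkowski's inequality and (4) give

$$\mathsf G_{\xi\xi}\le S_0^{-1}\big(|\xi|+C/(\delta D)\big)^{2m}\le(1+C\delta)S_0^{-1}|\xi|^{2m}.$$

Let the finite family increase to all high frequencies.

In both bounds, the high-frequency terms are $\log(1+(1+O(\delta))\rho S_0|\xi|^{-2m})$. By (4), $|\xi|$ varies by a factor $1+O(\delta)$ over a high lattice cell. We may therefore replace these sums by integrals, with relative error $O(\delta)$. The remaining frequencies contribute $O((\delta R)^d\log\rho)$ to the sums and to the integrals. Since $D^dJ(\rho)\asymp R^d$, (3) follows.

*Step II: the half-ball.* Let $Q_z=\{y\in Q:y_1<z\}$, and let $k'_y\in\mathcal H'$ represent evaluation at $y$. The operator $\mathsf T_z=\int_{Q_z}k'_y\otimes k'_y\,dy$ is continuously differentiable in trace norm. Also $\langle k'_y,(I+\rho\mathsf T_z)^{-1}k'_y\rangle=v(y;Q_z,\mathcal H')$. Differentiating $\log\det(I+\rho\mathsf T_z)$ in $z$ and integrating gives

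$$F_{\mathcal H'}(\rho)=\rho\int_Qv(y;Q_{y_1},\mathcal H')\,dy.$$

For $y\in Q$ we have $Q\subseteq\mathcal B(y,r)$, and $Q_{y_1}$ is the intersection of $Q$ with a half of that ball. By stationarity and isotropy,

$$v(y;Q_{y_1},\mathcal H(Q))\le v(x;U,\mathcal H(B))\le v(x;U,\mathcal H)\le v(y;Q_{y_1},\mathcal H).\tag{5}$$

Average over $y\in Q$ and apply (3).

*Step III: the ball.* The function $F_{\mathcal H'}$ is concave, with derivative $\int_Qv(y;Q,\mathcal H')\,dy$. Estimate (3) holds uniformly on $[\rho/2,2\rho]$. Difference quotients with step $\rho R^{-1/10}$ show that the derivative equals $(\theta+O(R^{-1/10}))D^dJ(\rho)/\rho$. Finally, (5) holds with $Q$ in place of $Q_{y_1}$ when $U=B$. ∎

**Proof of Lemma 3.** Let $\rho=t\mu(x)/\sigma^2$. Equip $\mathcal H$ with the norm $\|g\|_*^2=\|g\|^2+\rho\int_Ug^2$. Polynomials of bounded degree satisfy $\sup_BP^2\le Cr^{-d}\int_UP^2$. Since $r^{-d}\le C\rho r^{2\beta}$, Lemma 4 gives

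$$\sup_Bg^2\le Cr^{2\beta}\|g\|_*^2.\tag{6}$$

Consider the quadratic form $\sigma^{-2}\sum_{i<t}g(X_i)^2\mathbf 1_U(X_i)$. Its mean is $(1+O(r))\rho\int_Ug^2$. It is a sum of i.i.d. rank-one operators. Each is nonzero with probability $O(r^d)$ and, by (6), has Hilbert–Schmidt norm $O(r^{2\beta})$. The expected squared Hilbert–Schmidt deviation of the sum is therefore at most

$$Ctr^{d+4\beta}=C\varepsilon_t^2t^{(d+4\beta)\kappa}\le Ct^{-3\kappa}.$$

So the deviation is at most $t^{-\kappa}$ with probability at least $1-Ct^{-\kappa}$.

By (6), $n_t$ insertions and deletions in $B$ change the form by at most $Ct^{-\kappa}\|g\|_*^2$. Thus the denominator in (2), counting only design points in $B$, equals $(1+O(t^{-\kappa}))\|g\|_*^2$ for all $g$. Points outside $B$ can only decrease $s^2(x)$, and they do not affect $\underline s^2(x)$. Hence

$$(1-Ct^{-\kappa})\,v(x;U,\mathcal H(B))\le\underline s^2(x)\le s^2(x)\le(1+Ct^{-\kappa})\,v(x;U,\mathcal H).$$

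Apply Lemma 2 with $R\asymp t^\kappa$. ∎

**Proof of Theorem 1.** Write $h=h_t$, $r=r_t$ and $\gamma=\min(\beta-1,1)/2$. Let $\mathcal T$ be the set of $x\in\Gamma_{ab}(u)$ such that

1. $\mathcal B(x,2r)\subseteq\mathcal X$;
2. $|\nabla\tau(x)|\ge t^{-\kappa}$;
3. $\min(\eta_a(x),\eta_b(x))\ge\max_{c\ne a,b}\eta_c(x)+t^{-\kappa}$;
4. every $\eta_c$ has $C^{1,\gamma}(\mathcal X)$-norm at most $t^\kappa$.

This set depends only on $\eta$. We have $\mathbb P(X_t\in\Gamma_{ab}(u)\setminus\mathcal T)\le Cut^{-\kappa}$. Indeed, condition 1 contributes $O(ur)$, and conditions 2 and 4 are handled by (G2). For condition 3, use the bounded joint density of $(\eta_a-\eta_b,\eta_a-\eta_c)(x)$. Under full feedback, Lemma 3 now finishes the proof. We therefore assume bandit feedback.

*Step I: the boundary is locally flat.* Fix $x\in\mathcal T$ and let $\mathbf e=\nabla\tau(x)/|\nabla\tau(x)|$. On $\mathcal B(x,2r)$ we have $\partial_{\mathbf e}\tau\ge t^{-\kappa}/2$, and every other arm is at least $t^{-\kappa}/2$ below both $a$ and $b$. On $B=\mathcal B(x,r)$,

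$$\tau(y)=|\nabla\tau(x)|\,\langle y-x,\mathbf e\rangle+O(u+t^\kappa r^{1+\gamma}).$$

Put $w_0=ht^{-(d+2\beta+1)\kappa}$ and $\Delta_0=w_0t^{-\kappa}/2$. Since $\beta>1$ and $\kappa$ is small, the error term is at most $\Delta_0$. Outside the strip $|\langle y-x,\mathbf e\rangle|\le w_0$, therefore, $\tau(y)$ has the sign of $\langle y-x,\mathbf e\rangle$ and $|\tau(y)|\ge\Delta_0$.

Let $U=\{y\in B:\langle y-x,\mathbf e\rangle>0\}$. Within $B$, the design of arm $a$ differs from $\{X_i\in U\}$ only in rounds where $X_i$ is in the strip or $\Delta_i\ge\Delta_0$. The same holds for arm $b$ and the opposite half-ball.

Given $\eta$ and $x$, the expected number of earlier contexts in the strip is at most $Ctr^{d-1}w_0=Ct^{-\kappa}n_t$. Thus, with conditional probability at least $1-Ct^{-\kappa}$, there are at most $n_t/2$ of them and the event of Lemma 3 holds for both half-balls. In that case $x\in G_t$ unless

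$$n(x):=\#\{i<t:X_i\in\mathcal B(x,r),\ \Delta_i\ge\Delta_0\}>n_t/2.$$

*Step II: few boundary points are near many mistakes.* For every $y$,

$$\mu(\mathcal T\cap\mathcal B(y,r))\le Cut^\kappa r^{d-1}.$$

To see this, suppose the set contains a point $x$. It then lies in $\mathcal B(x,2r)\cap\{|\tau|\le u\}$, and $\tau$ increases at rate at least $t^{-\kappa}/2$ in a fixed direction on that ball.

On $E_t$ there are at most $t^{\theta+\kappa}/\Delta_0$ rounds $i<t$ with $\Delta_i\ge\Delta_0$. Fubini's theorem and Markov's inequality give, pathwise on $E_t$,

$$\mu\{x\in\mathcal T:n(x)>n_t/2\}\le C\,\frac{t^{\theta+\kappa}}{\Delta_0}\cdot\frac{ut^\kappa r^{d-1}}{n_t}\le C\,u\,h^{2\beta-2}\,t^{C'\kappa},$$

where $C'$ depends only on $\beta$ and $d$. Since $\beta>1$, this is at most $Cut^{-\kappa}$ for small $\kappa$. The context $X_t$ is independent of $(\eta,\mathcal F_{t-1})$, so the theorem follows. ∎

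Proposition 1 is proved at the end of the next subsection.

### A.3 Proofs of Propositions 1 and 2

The next lemma combines determinant doubling (Abbasi-Yadkori et al., 2011) with the idea of sample compression (Littlestone and Warmuth, 1986).

Let $w\in[T^{-2},1]$, let $j\ge w^{-2}$ be an integer, and let $Q$ be a cube of side at most $w^{1/\beta}$. Let $\mathbf v(x)\in\mathbb R^{M_\beta}$ list the monomials of degree at most $\lfloor\beta\rfloor$, in coordinates that rescale $Q$ to the unit cube.

*Scan* an ordered list of points of $Q$ as follows. Start with $\Sigma=w^2I$. *Mark* the current point $x_i$ if $l_i:=\mathbf v(x_i)^\top\Sigma^{-1}\mathbf v(x_i)>1$, and in that case set $c_i=1/(jl_i)$. When $j$ points have been marked since the last update, they form a completed *batch*. Then add the sum of $c_i\mathbf v(x_i)\mathbf v(x_i)^\top$ over that batch to $\Sigma$.

**Lemma 5.** *There is $\Lambda=O(\log T)$ such that fewer than $\Lambda$ batches are completed, and so at most $\Lambda j$ points are marked. Suppose $x$ is not marked. Then $s(x)\le C_0\sqrt\Lambda\,w$ for every design that contains all but at most $j/2$ of the points in the batches completed before $x$.*

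*Proof.* Each update $\Sigma\mapsto\Sigma+\Sigma_1$ has $\operatorname{tr}(\Sigma^{-1}\Sigma_1)=1$, so it at least doubles the determinant. It also has $\operatorname{tr}\Sigma_1\le M_\beta$. After $n$ updates, $2^nw^{2M_\beta}\le(1+n)^{M_\beta}$. This gives the first claim.

Let $\Sigma$ be the matrix in force at $x$. Let $\Sigma'$ be obtained from it by deleting the missing points. Each term satisfies $c_i\mathbf v(x_i)\mathbf v(x_i)^\top\preceq\Sigma/j$, so $\Sigma'\succeq\Sigma/2$. Put $y=\Sigma'^{-1}\mathbf v(x)$, so that $y^\top\Sigma'y\le2$. For the retained points put $z_i=c_i\mathbf v(x_i)^\top y$. Since $c_i\le1/j$,

$$\Big|\mathbf v(x)-\sum_iz_i\mathbf v(x_i)\Big|=w^2|y|\le\sqrt2\,w,\qquad \sum_iz_i^2\le\frac2j\le 2w^2,\qquad\sum_i|z_i|\le\sqrt{2\Lambda}.$$

If $\|g\|\le1$, then $|g|\le\omega$. By Lemma 4, $g$ is then within $Cw$ on $Q$ of a polynomial with bounded coefficients in the basis $\mathbf v$. Hence $|g(x)-\sum_iz_ig(x_i)|\le C\sqrt\Lambda\,w$. Now use the second formula in (2). ∎

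**Proof of Proposition 2.** Let $\lambda=\max_{t\le T}\lambda_t$, and ignore rounds after $T$. The first two rounds cost $O(1)$. It suffices to bound the contribution of each block $2n<t\le4n$, where $n$ is a power of two.

Let $\mathcal E$ be the event that $|\eta_a(X_t)-\hat\eta_{a,t}(X_t)|\le\lambda_ts_{a,t}(X_t)$ for all $a$ and all $n<t\le4n$. The posterior is Gaussian, so $\mathbb P(\mathcal E^c)\le6Kn^{-3}$. By Cauchy–Schwarz, $\mathcal E^c$ contributes $O(1)$. On $\mathcal E$ we have $\Delta_t\le2\lambda s_{A_t,t}(X_t)$.

Set $w=u/(4\lambda C_0\sqrt\Lambda)$, so that the conclusion of Lemma 5 reads $2\lambda s\le u/2$. Partition $\mathcal X$ into $\lceil w^{-1/\beta}\rceil^d=\tilde O(u^{-d/\beta})$ congruent cubes, and fix one of them, $Q$. Call a round *costly* if $\Delta_t>u$.

*Step I: a bound for each instance.* Fix an arm. List in time order the contexts in $Q$ of the costly rounds in $(n,4n]$ at which that arm was pulled. Scan this list with $j=\lceil w^{-2}\rceil$. On $\mathcal E$ every point is marked, since otherwise Lemma 5 gives $\Delta_t\le u/2$. So $Q$ has at most

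$$n_0=K\Lambda\lceil w^{-2}\rceil=\tilde O(u^{-2})$$

costly rounds in $(n,4n]$.

*Step II: averaging over the intercept gains a factor $u$.* Fix an arm $a$, and let $\operatorname{lead}(x)=\eta_a(x)-\max_{b\ne a}\eta_b(x)$. List the contexts $X_i\in Q$ with $n<i\le2n$ in decreasing order of lead, breaking ties by independent uniform labels. Scan this list with $j=2n_0$. By (G1), the intercept $\zeta_a$ shifts all leads equally, so the order and the scan do not depend on it.

Suppose $\mathcal E$ holds. Consider a round $2n<t\le4n$ with $X_t\in Q$, $A_t=a$ and $u<\Delta_t\le2u$. Then $\operatorname{lead}(X_t)\in[-2u,-u)$. We claim that one of the following occurs:

- (i) the last point of some completed batch has lead in $[-2u,u]$;
- (ii) $X_t$ is marked when it is inserted into the list.

Suppose neither occurs. Then every point in the batches completed before $X_t$ has lead greater than $u$. Arm $a$ was pulled at each such point unless that round was costly. By Step I, at most $n_0=j/2$ of them are missing from the design of arm $a$. Lemma 5 gives $\Delta_t\le u/2$, a contradiction.

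The density of $\zeta_a$ is bounded, so (i) has probability at most $C\Lambda u$. When (i) and $\mathcal E$ hold, Step I bounds the number of rounds in question by $n_0$.

For (ii), the $n+1$ contexts $X_{n+1},\dots,X_{2n},X_t$ are exchangeable, and at most $\Lambda j$ of them lie in $Q$ and are marked. So $X_t$ lies in $Q$ and is marked with probability at most $\Lambda j/(n+1)$. This event does not depend on $\zeta_a$. Requiring also that $|\operatorname{lead}(X_t)|\le2u$ therefore multiplies its probability by at most $Cu$.

Altogether, the expected number of such rounds on $\mathcal E$ is $O(\Lambda un_0)=\tilde O(1/u)$. Each costs at most $2u$. Summing over arms and cubes, gaps in $(u,2u]$ contribute $\tilde O(u^{-d/\beta})$.

Apply this bound at the levels $u,2u,4u,\dots$ that are at most one. By Step I at level one, only $\tilde O(1)$ rounds have $\Delta_t>1$ on $\mathcal E$. Each costs at most $2\max_a\sup_{\mathcal X}|\eta_a|$, which is integrable. This proves the first claim.

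Finally, $\mathbb E[\Delta_t\mathbf 1\{\Delta_t\le u\}]\le Cu^2$, because each $\tau(x)$ has a bounded density. Taking $u=\varepsilon_T$ proves the second claim. ∎

**Proof of Proposition 1.** Take a small $\kappa<\delta/5$, and put $u=\varepsilon_TT^{2\kappa}$ and $\lambda_t\equiv\lambda=\sqrt{8\log T}$. In each round, choose an arm by a fair coin, add $u$ to its GP-UCB index, and pull the arm with the larger index.

All confidence bounds up to time $T$ hold with probability $1-O(T^{-3})$. On that event $\Delta_t\le2\lambda s_{A_t,t}(X_t)+u$. The proof of Proposition 2 therefore applies unchanged at all levels of at least $2u$. The Bayes regret is $\tilde O(u^{-d/\beta}+Tu^2)=O(T^{\theta+\delta})$.

Let $|\tau(x)|\le\varepsilon_T$ and $B=\mathcal B(x,r_T)\subseteq\mathcal X$. Since $\beta\le1$, (G2) shows that $|\tau|<u/2$ on every such ball, except with probability $o(\varepsilon_T)$. If the coin is overruled at a context in $B$, the pulled arm must then have $2\lambda s>u/2$.

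The ball meets $O(1)$ cubes of the partition at level $u$. By the argument of Step I, applied to all rounds, the coin is overruled in $B$ at most $\tilde O(u^{-2})\le n_T$ times.

The contexts that the coin assigns to one arm are an independent thinning with density $\mu/2$. The proof of Lemma 3, with $U=B$ and $\mu/2$ in place of $\mu$, gives $s^2_{a,T}(x)=(1+o(1))\,\theta\,2^{1-\theta}V_T(x)$ with probability tending to one. ∎

### A.4 From Variances to Decisions

Fix a pair $a<b$ and let $\beta>1$. Define the standardized gap and its estimate by

$$\varsigma_t(x)=\sqrt{2qV_t(x)},\qquad Z=\frac{\tau}{\varsigma_t},\qquad\hat Z=\frac{\hat\eta_{a,t}-\hat\eta_{b,t}}{\varsigma_t}.$$

Let $\mathfrak m_t(dx)=\varepsilon_t^{-2}\varsigma_t(x)\mu(x)\,dx$, and let

$$\Omega=\Big\{x\in\mathcal X:\tfrac12(\eta_a+\eta_b)>\max_{c\ne a,b}\eta_c\Big\},\qquad
W=\Big\{x\in G_t:\tfrac12(\hat\eta_{a,t}+\hat\eta_{b,t})>\max_{c\ne a,b}\eta_c+\sqrt{\varepsilon_t}\Big\}.$$

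Let $\mathcal G$ be generated by $\mathcal F_{t-1}$ and the fields $\eta_c$ with $c\ne a,b$. Then $W$ is $\mathcal G$-measurable. The law of $(\eta_a,\eta_b)$ given $\mathcal G$ is the same as given $\mathcal F_{t-1}$.

**Lemma 6.** *For $f\in C_c(\mathbb R)$, $\ \int_\Omega f(Z)\,d\mathfrak m_t\to2qc_*L_{ab}\int f$ in $L^1$.*

*Proof.* Write $\varsigma_t=\varepsilon_t\varsigma$, where $\varsigma^2=2qc_*\mu^{\theta-1}$. By (G1), $\tau=\zeta+\tilde\tau$, where $\zeta=\zeta_a-\zeta_b$ is independent of $(\tilde\tau,\Omega)$.

First replace $\varsigma$ by a constant on a cube $Q\subseteq\mathcal X$. Almost surely $\nabla\tilde\tau\ne0$ almost everywhere. By the coarea formula, the image of $\mu$ restricted to $\Omega\cap Q$ under $\tilde\tau$ has density

$$l(y)=\int_{\Omega\cap Q\cap\{\tilde\tau=y\}}\frac{\mu}{|\nabla\tilde\tau|},\qquad\|l\|_1\le1.$$

The contribution of $Q$ is $\varsigma^2\int f(z)\,l(-\zeta+\varepsilon_t\varsigma z)\,dz$. Translations are continuous in $L^1(\mathbb R)$, and $\zeta$ has a bounded density. By dominated convergence, this contribution tends in $L^1$ to $\varsigma^2l(-\zeta)\int f$.

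Now approximate $\varsigma$ uniformly by step functions. Since $\tau(x)$ has a bounded density, the resulting $L^1$ error is small uniformly in $t$. The limit is $(\int f)\int_{\Gamma_{ab}}\varsigma^2\mu/|\nabla\tau|$, as claimed. ∎

**Proof of Lemma 1.** The variable $\tau(x)$ is independent of the event $x\in\Omega$. Let $p_0$ be the probability of that event times the density of $\tau(x)$ at zero. Taking expectations in Lemma 6 gives $\mathbb EL_{ab}=p_0\int\mu^\theta$.

The density of $\eta_a(x)-\max_{b\ne a}\eta_b(x)$ at zero is $(K-1)p_0$. Gaussian integration by parts gives

$$\omega e_K=\sum_a\mathbb E\big[\eta_a(x)\mathbf 1\{a\text{ is best at }x\}\big]=\omega^2K(K-1)p_0.$$

Sum over the $K(K-1)/2$ pairs. ∎

**Lemma 7.** *For every policy and every $u\in[\varepsilon_t,\varepsilon_tt^\kappa]$:*

1. *The probability that $X_t\in W$, $|\tau(X_t)|\le u$, and $a,b$ are not both strictly better at $X_t$ than all other arms is at most $Ce^{-c/\varepsilon_t}$.*
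2. *$\mathbb P(X_t\in\Gamma_{ab}(u)\setminus W,\ E_t)\le Cut^{-\kappa}$.*
3. *If $\mathbb P(E_t^c)\le t^{-\kappa/2}$, then $\mathbb P(X_t\in\Gamma_{ab}(u)\setminus W)\le Cut^{-\kappa/5}$.*

*Proof.* When $X_t\in G_t$, both posterior errors at $X_t$ are at most $\sqrt{\varepsilon_t}/4$, except with probability $Ce^{-c/\varepsilon_t}$. Since $u=o(\sqrt{\varepsilon_t})$, part 1 follows.

Outside the same exceptional event, $X_t\in(\Gamma_{ab}(u)\cap G_t)\setminus W$ forces $|\tau(X_t)|\le u$ and $|\eta_a-\eta_c|(X_t)\le2\sqrt{\varepsilon_t}$ for some third arm $c$. This has probability $O(u\sqrt{\varepsilon_t})$. Theorem 1 then gives part 2.

By (G3),

$$\mathbb E\big[\mu\{|\tau|\le u\}^2\big]\le C\iint\min\big(u,\,u^2/|x-y|\big)\,dx\,dy\le Cu^2\log t.$$

Part 3 follows from part 2 and Cauchy–Schwarz on $E_t^c$. ∎

Let $\mathcal W$ be the space of continuous $\psi:\mathbb R\to\mathbb R$ with $\|\psi\|_{\mathcal W}=\sum_{j\in\mathbb Z}\sup_{[j,j+1]}|\psi|<\infty$. Define

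$$\nu_t(\psi)=\int_W\psi(\hat Z)\,d\mathfrak m_t.$$

**Lemma 8.** *Let $f\in C_c(\mathbb R)$ and $\psi\in\mathcal W$. Let $p=p_t:\mathcal X\to[0,1]$ be a $\mathcal G$-measurable function, and put $I=\int_Wp\,f(Z)\,d\mathfrak m_t$. The following hold as $t\to\infty$, uniformly over policies and over $p$.*

1. *$\mathbb E[I\mid\mathcal G]-\int_Wp\,(f*\varphi)(\hat Z)\,d\mathfrak m_t\to0$ in $L^1$.*
2. *If $\mathbb P(E_t^c)\le t^{-\kappa/2}$, then $\mathbb E\nu_t(\psi)\to2qc_*\,\mathbb E[L_{ab}]\int\psi$.*
3. *If $d\ge2$, then $I-\mathbb E[I\mid\mathcal G]$ and $\mathbf 1_{E_t}\big(\nu_t(\psi)-2qc_*L_{ab}\int\psi\big)$ both tend to zero in probability.*

*Proof.* Given $\mathcal G$, for $x\in W$ the variable $Z(x)$ is normal with mean $\hat Z(x)$ and variance $1+O(t^{-\kappa/11})$. In particular, $|Z-\hat Z|\le1$ with conditional probability at least $1/2$. Also $\mathbb E\,\mathfrak m_t\{Z\in[j-1,j+2]\}\le C$ for all $j$. Hence

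$$\mathbb E\nu_t(|\psi|)\le C\|\psi\|_{\mathcal W}.\tag{7}$$

On $W$ we have $\mathbb E[f(Z)\mid\mathcal G]=(f*\varphi)(\hat Z)+O(t^{-\kappa/11})e^{-\hat Z^2/4}$. Together with (7), this proves part 1.

The functions $f*\varphi$ with $f\in C_c(\mathbb R)$ are dense in $\mathcal W$, by the Tauberian argument of Wiener (1932). Indeed, a continuous linear functional on $\mathcal W$ is a signed measure with uniformly bounded variation on unit intervals. If it annihilates every $f*\varphi$, its convolution with $\varphi$ vanishes. Since $\hat\varphi$ has no zeros, its distributional Fourier transform vanishes, so it is zero. By (7), it therefore suffices to prove the claims about $\nu_t$ for $\psi=f*\varphi$.

Note that $\Omega\cap\{|\tau|\le u\}\subseteq\Gamma_{ab}(u)$. Apply Lemma 7 with $u$ a large constant times $\varepsilon_t$. It shows that

$$\mathbf 1_{E_t}\Big(\int_Wf(Z)\,d\mathfrak m_t-\int_\Omega f(Z)\,d\mathfrak m_t\Big)\to0\quad\text{in }L^1.\tag{8}$$

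Under the hypothesis of part 2, the indicator can be dropped. Part 2 now follows from Lemma 6 and part 1 with $p=1$.

For part 3 we may assume $f\ge0$. We show that $\operatorname{Var}(I\mid\mathcal G)\to0$ in probability. Let $x,y\in W$ with $|x-y|>r_t$. Revealing $\eta_a(y)$ cannot reduce the variance of $\eta_a(x)$ below $\underline s_{a,t}^2(x)$. Their squared conditional correlation is thus at most

$$1-\underline s_{a,t}^2(x)/s_{a,t}^2(x)\le2t^{-\kappa/11}.$$

The same bound holds for arm $b$, and therefore for $Z(x)$ and $Z(y)$.

Gebelein's (1941) inequality states that functions of two jointly Gaussian variables are no more correlated, in absolute value, than the variables themselves. On $W$ we have $\operatorname{Var}(f(Z)\mid\mathcal G)\le Ce^{-\hat Z^2/4}$. So pairs with $|x-y|>r_t$ contribute at most $Ct^{-\kappa/22}\,\nu_t(e^{-z^2/8})^2$ to the conditional variance. By (7), this tends to zero in probability.

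The remaining pairs contribute at most

$$\iint_{|x-y|\le r_t}\mathbb E[f(Z(x))f(Z(y))\mid\mathcal G]\,\mathfrak m_t(dx)\,\mathfrak m_t(dy).$$

By (G3), its expectation is at most $C\iint_{|x-y|\le r_t}|x-y|^{-1}dx\,dy\le Cr_t^{d-1}$, which tends to zero for $d\ge2$. This proves the first claim of part 3. The second follows by taking $p=1$ and using part 1, (8) and Lemma 6. ∎

### A.5 Proofs of Theorems 2 and 3

**Proof of Theorem 2.** By Proposition 2, for a large enough constant $M$, gaps above $\varepsilon_T(\log T)^{M-1}$ contribute $o(T^\theta)$. So do the rounds $t\le T^{\theta/2}$. For the other rounds, $\varepsilon_T(\log T)^{M-1}\le u_t:=\varepsilon_t(\log t)^M$. Since $\sum_{t\le T}\varepsilon_t^2\sim T^\theta/\theta$, it suffices to show that

$$\mathbb E\big[\Delta_t\mathbf 1\{\Delta_t\le u_t\}\big]\le\big(qc_*\mathbb EL+o(1)\big)\varepsilon_t^2.\tag{9}$$

Proposition 2 and Markov's inequality give $\mathbb P(E_t^c)\le t^{-\kappa/2}$.

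Suppose $0<\Delta_t\le u_t$. Let $\{a,b\}$ consist of the best arm and the pulled arm. Then $X_t\in\Gamma_{ab}(u_t)$ and

$$\Delta_t=\tau(X_t)_+\mathbf 1\{A_t=b\}+\tau(X_t)_-\mathbf 1\{A_t=a\}.\tag{10}$$

By part 3 of Lemma 7, the case $X_t\notin W$ contributes at most $Cu_t^2t^{-\kappa/5}=o(\varepsilon_t^2)$.

Fix $\delta>0$. On $W$ and for large $t$,

$$\lambda_t|s_{a,t}-s_{b,t}|\le C\lambda_tt^{-\kappa/11}\varsigma_t\le\delta\varsigma_t.$$

So $A_t=b$ implies $\hat Z\le\delta$, and $A_t=a$ implies $\hat Z\ge-\delta$. The action is determined by $\mathcal G$ and $X_t$. Given these, when $X_t\in W$, the right side of (10) has conditional expectation at most $\varsigma_t\psi_\delta(\hat Z)$, where

$$\psi_\delta(z)=\mathbb E\big((1+\delta)N+2\delta-|z|\big)_+.$$

The pair therefore contributes at most $\varepsilon_t^2(\mathbb E\nu_t(\psi_\delta)+o(1))$. Apply part 2 of Lemma 8 and sum over pairs. Since $\int\psi_\delta=\mathbb E((1+\delta)N+2\delta)_+^2\to1/2$ as $\delta\to0$, (9) follows. ∎

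**Proof of Theorem 3.** Let $\bar\Delta_t=\mathbb E[\Delta_t\mid\eta,\mathcal F_{t-1}]$. For a pair $a<b$, put $p(x)=\mathbb P(A_t=a\mid\mathcal F_{t-1},X_t=x)$. At a context where $a$ and $b$ are both strictly better than all other arms, the expected loss is at least

$$(1-p)\,\tau_++p\,\tau_-.\tag{11}$$

These sets of contexts are disjoint for different pairs.

Fix $\chi\in C_c(\mathbb R)$ with $0\le\chi\le1$, and put $f_\pm(z)=z_\pm\chi(z)$. By part 1 of Lemma 7,

$$\varepsilon_t^{-2}\bar\Delta_t\ge\sum_{a<b}I_{ab}-o_{L^1}(1),\qquad I_{ab}=\int_W\big[(1-p)f_+(Z)+pf_-(Z)\big]\,d\mathfrak m_t.\tag{12}$$

By part 1 of Lemma 8,

$$\mathbb E[I_{ab}\mid\mathcal G]\ge\nu_t(\psi_\chi)-o_{L^1}(1),\qquad\psi_\chi=\min(f_+*\varphi,\ f_-*\varphi).\tag{13}$$

As $\chi\uparrow1$, we have $\int\psi_\chi\uparrow\int\mathbb E(N-|z|)_+\,dz=1/2$. Fix $\delta\in(0,1)$ and consider $t\in[\delta T,T]$.

*Part 1.* We may assume $\bar R_T(\pi)\le CT^\theta$, since otherwise there is nothing to prove. Then $\mathbb P(E_t^c)\le t^{-\kappa/2}$ for large $T$. Take expectations in (12) and (13), apply part 2 of Lemma 8, and let $\chi\uparrow1$. This gives

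$$\mathbb E\Delta_t\ge\big(qc_*\mathbb EL-o(1)\big)t^{\theta-1}$$

uniformly in $t$. Sum over $t$ and let $\delta\to0$.

*Part 2.* Let $\Xi=\{\eta:R_T(\pi,\eta)\le T^{\theta+\kappa/2}\}$. By Markov's inequality given $\eta$, $\mathbb P(\Xi\cap E_t^c)\to0$. Combine (12) and (13) with part 3 of Lemma 8, and let $\chi\uparrow1$. We obtain

$$\mathbf 1_\Xi\,\big(qc_*L-\varepsilon_t^{-2}\bar\Delta_t\big)_+\to0$$

in probability, uniformly in $t$ and $\pi$. The left side is at most $qc_*L$, so the convergence also holds in $L^1$.

Apply Jensen's inequality given $\eta$ and sum over $t$:

$$\mathbb E\Big[\mathbf 1_\Xi\Big(\frac q\theta c_*L-T^{-\theta}R_T(\pi,\eta)\Big)_+\Big]\le C\delta^\theta+o(1).$$

Outside $\Xi$ we have $T^{-\theta}R_T>T^{\kappa/2}$, so the corresponding expectation tends to zero by dominated convergence. Let $\delta\to0$.

*Part 3.* For Thompson sampling, let $p(x)$ instead be the probability that the draw for arm $a$ exceeds the draw for arm $b$. The arm with the smaller draw is not pulled, so (11) and (12) remain valid. On $W$ we have $p=\Phi(\hat Z)+o(1)$ uniformly. By (7), (13) therefore holds with

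$$\psi_\chi=(1-\Phi)\,(f_+*\varphi)+\Phi\,(f_-*\varphi).$$

Now $\mathbb E(z+N)_+=\varphi(z)+z\Phi(z)$ and $\mathbb E(z+N)_-=\varphi(z)-z(1-\Phi(z))$. Hence $\psi_\chi\uparrow\varphi$ as $\chi\uparrow1$, and $\int\psi_\chi$ tends to $1$ in place of $1/2$. The arguments for parts 1 and 2 then give twice the constant. ∎
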